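# Error-Correcting Arithmetic Coding in a Non-Dyadic Integer Base Achieves the Capacity of Symmetric Binary-Input Channels for Equiprobable Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-Correcting Arithmetic Coding (ECAC) protects a source by leaving part of the coding interval unused. It has been studied mostly by simulation, and whether it can reach the Shannon limit appears to have stayed open. This paper answers the question for an equiprobable source whose $Q$ symbols occupy $Q$ of the $b$ equal cells of $[0,1)$. The encoder uses exact arithmetic and adds $\lceil\sqrt n\rceil$ known symbols at each end of a block of $n$ symbols. It amounts to converting a number from base $b$ to base 2. We consider binary-input symmetric memoryless channels with finite output alphabets. If $b$ is not a power of 2, the block error probability tends to zero on every such channel whose capacity exceeds the rate $\log Q/\log b$. The $M$-algorithm attains this with polynomially many paths. If $b$ is a power of 2, the block error probability tends to one on every noisy channel of this kind. The main step is a structure theorem for real numbers whose expansions are sparse in two bases at once.

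## I. Introduction

Suppose that a source $X$ is to be sent over a memoryless channel of capacity $C$. Shannon's theorem allows reliable transmission with any number of channel uses per symbol above $H(X)/C$. The usual implementation is a source code followed by a separate channel code, such as a polar code [8].

Arithmetic Coding (AC) offers a way to do both tasks with one coder. Boyd *et al.* [2] reserved a forbidden interval to detect errors. Sayir [3] and Pettijohn *et al.* [4] corrected errors by sequential decoding. Grangetto *et al.* [5] developed Maximum A Posteriori (MAP) decoding. Later work computed distance properties of finite-state versions [6] and tuned the position of the forbidden interval [7]. These schemes are known as Error-Correcting AC (ECAC).

Fang [1] places the ECAC and Distributed AC in one family, in which a symbol of probability $p$ receives an interval of length $p^\gamma$. The intervals overlap for $\gamma<1$, and the ECAC is the range $\gamma\ge 1/C$. He asks whether the overlapped codes reach their Shannon limit, and proposes extending the analysis to the ECAC. We take up the limit question for the ECAC: is $\gamma>1/C$ enough for reliable transmission?

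The encoder contains no randomness to average over, and the code is not linear. Its distances depend on the binary digits of numbers defined in another base, about which little is known. To our knowledge, no fixed arithmetic coder with forbidden intervals has been proved to achieve the capacity of a noisy channel.

This paper proves such a result for equiprobable sources, intervals that are cells of length $1/b$, and symmetric binary-input channels. For example, write a padded binary message with the ternary digits 0 and 2, convert the resulting number to base 2, and send its bits. This code has rate $\log_3 2\approx0.631$. It is reliable, with polynomial decoding complexity, on every such channel of larger capacity, including the binary symmetric channel with crossover probability $0.07$.

The proof draws on two lines of earlier work.

- Senge and Straus [9] and Stewart [10] showed that a large integer cannot have few digits in two independent bases. Lemma 2 below uses Stewart's method. Lemma 3 uses the Subspace Theorem, in the spirit of Corvaja and Zannier [11]. Lemma 5 is a leading-digit count of the kind used by Lagarias [12].
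- Shmerkin [13] and Wu [14] proved Furstenberg's conjecture on intersections of Cantor sets in independent bases. Lemma 9 derives a uniform version from Shmerkin's theorem. Algom [15] has related results for slices of carpets.

These tools give a minimum weight of order $\log n/\log\log n$ and a list of $2^{o(n)}$ candidates, which together are far from a vanishing error probability. The main new step, Proposition 1, closes this gap. It lets us count candidates of weight $d$ at an exponential rate that is small in $d$, rather than in $n$.

Section II describes the codec. Section III states the theorem and the results we use. Sections IV and V study differences of small weight. Section VI counts plausible decoding paths, and Section VII bounds the error probability. Section VIII concludes.

## II. Error-Correcting Arithmetic Coding

### A. Encoding

Logarithms are to base 2. Fix an integer $b\ge3$ and a set $\mathcal D\subset\{0,\dots,b-1\}$ of size $Q$, where $2\le Q<b$. The message $X$ consists of $n$ independent symbols, uniform on $\mathcal D$. Symbol $a$ is assigned the interval $[a/b,(a+1)/b)$, and the other cells are forbidden.

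Add $h=\lceil\sqrt n\rceil$ copies of a fixed symbol of $\mathcal D$ at each end of $X$, obtaining $a_1,\dots,a_{n+2h}$. The final interval has lower end $l(X)=\sum_i a_ib^{-i}$ and length $b^{-n-2h}$. Put
$$N=\lceil(n+2h)\log b\rceil,\qquad U=2^{-N}\lceil 2^Nl(X)\rceil .$$
The number $U$ lies in the final interval, and its $N$ bits form the codeword. The rate tends to
$$R=\log Q/\log b .$$
In the notation of [1], $\gamma=1/R$. An equiprobable binary source can be read $k$ bits at a time, with $Q=2^k$. The resulting rates are dense in $(0,1)$, even when powers of 2 are excluded as values of $b$.

### B. Decoding

The channel $P(y|\cdot)$ is memoryless, with inputs $0,1$ and a finite output alphabet. It is symmetric: $P(y|1)=P(\bar y|0)$ for some involution $y\mapsto\bar y$. Its capacity is $C$ and its outputs are $Y_1,\dots,Y_N$.

Let $U_t=2^{-t}\lfloor2^tU\rfloor$ be the $t$-bit prefix of $U$, and let $\mathcal C_t$ be the set of its possible values. Write $u[k]$ for the $k$-th bit of $u$. The MAP metric of $u\in\mathcal C_t$ is
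$$\Pr(U_t=u)\prod_{k\le t}P(Y_k\,|\,u[k]).$$
At step $t$, the $M$-algorithm extends each survivor by one bit and keeps the $M$ best extensions in $\mathcal C_t$, breaking ties lexicographically. After step $N$ it outputs the message of the best survivor.

The prior $\Pr(U_t=u)$ is a difference of two values of the distribution function of $l(X)$, and each value is computed from the base-$b$ digits of its argument. The number of arithmetic operations is therefore polynomial in $M$ and $n$.

### C. Discussion

A wrong path $U_t+\delta$ can be rejected for two reasons. If $\delta$ has many nonzero signed binary digits, the channel distinguishes it from the proper path. If $\delta$ has many nonzero signed base-$b$ digits, then for most messages it enters a forbidden interval. We will measure $\delta$ by a weight that adds these two effects, so that a single difference of weight $d$ survives with probability exponentially small in $d$. The difficulty is to count the differences that must be rejected.

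## III. Problem Formulation

### A. Main Result

Error probabilities are averaged over the message and the noise.

**Theorem.** *Consider the code and channel of Section II.*

1. *Suppose that $b$ is not a power of 2 and $R<C$. There are constants $a,c>0$, depending on $b$, $\mathcal D$ and the channel, such that for all large $n$ both maximum-likelihood decoding and the $M$-algorithm with $M=\lceil n^a\rceil$ have block error probability at most $2^{-c\log n/\log\log n}$.*
2. *Suppose that $b$ is a power of 2 and $C<1$. Then the block error probability of every decoder tends to 1.*

By the strong converse, no code works when $R>C$, so the threshold in part 1 is exact.

Part 2 is immediate. If $b=2^k$, each symbol is sent separately as $k$ bits. Since $C<1$, some output is possible under both inputs. The best probability of recovering one symbol is then below 1, and the best probability of recovering the block is its $n$-th power.

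From now on, $b$ is not a power of 2 and $p$ is an odd prime dividing $b$. The constants $\kappa,\kappa_1,\kappa_2,\dots$ are positive integers. They and the constants in $O(\cdot)$ depend only on $b$ unless stated otherwise. Intervals $(s,t]$ are intervals of integers.

### B. Weights and Levels

Let $\lfloor x\rceil=\lfloor x+1/2\rfloor$ and $\|x\|=|x-\lfloor x\rceil|$. For $g\in\{2,b\}$ and $0\le s\le t$, define the *weights*
$$W^{(g)}_{s,t}(x)=\sum_{i:\ 2^s<g^i\le2^t}\|g^ix\|,\qquad W_{s,t}=W^{(2)}_{s,t}+W^{(b)}_{s,t}.$$
They are additive over adjacent intervals and satisfy $W(x\pm y)\le W(x)+W(y)$. Summing geometric series gives
$$W_{0,t}(x)=O(2^t|x|),\qquad W^{(g)}_{0,t}(zg^{-j})\le1\ \text{ for integers } |z|<g. \tag{1}$$

The *signed digits* of $x$ in base $g$ are $z_i=\lfloor g^ix\rceil-g\lfloor g^{i-1}x\rceil$. They satisfy $|z_i|\le g\|g^{i-1}x\|+\|g^ix\|$. Let $t-s\ge b$, and let $i_0,i_1$ be the first and last $i$ with $2^s<g^i\le2^t$. Then
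$$x=\lfloor g^{i_0}x\rceil g^{-i_0}+\sum_{i_0<i\le i_1}z_ig^{-i}+O(2^{-t}),\qquad \sum_{i_0<i\le i_1}|z_i|\le(b+1)W^{(g)}_{s,t}(x). \tag{2}$$
We call the first term the *head*. We regard the sum as a sum of at most $(b+1)W^{(g)}_{s,t}(x)$ *unit terms* $\pm g^{-i}$. To count digit strings we use the standard bound
$$\#\{z\in\mathbb Z^k:\ \textstyle\sum|z_i|\le v\}\le\big(2e(k+v)/v\big)^v\qquad(v\ge1). \tag{3}$$

The *level* of $x\ne0$ is the integer $t$ with $2^{-t}\le|x|<2^{1-t}$. The *levels of a set* $E$ are the levels of the differences of its distinct elements. For $t\ge1$ and $0\le H\le H'$, put
$$\omega_t(H,H')=\inf\{W_{t+H,\,t+H'}(x):\ x\text{ has level }t\}.$$
This is nonnegative, and $\omega_t(H,H'')\ge\omega_t(H,H')+\omega_t(H',H'')$.

**Lemma 1.** *Let $(s_1,t_1],\dots,(s_k,t_k]$ be disjoint intervals in increasing order. Suppose that they contain every level of a finite set $E$ that is at most $t_k$. Suppose also that each subset of $E$ whose levels lie in $(s_j,t_j]$ has at most $M_j$ elements. Then $E$ splits into at most $\prod M_j$ parts, all of whose levels exceed $t_k$. If the intervals contain all levels of $E$, then $|E|\le\prod M_j$.*

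*Proof.* Cover $E$ from left to right by real intervals $[x,x+2^{-t_1})$, where $x$ is the first uncovered point. The chosen points have their levels in $(s_1,t_1]$, so there are at most $M_1$ of them. Each resulting part has only levels above $t_1$. Repeat inside each part. ∎

### C. Results Used

**(T1) Linear forms in logarithms** (Matveev [16]; see [17, Theorem 3.1]). There is $\kappa_1$ with the following property. Let $u\ne0$ be a rational number with numerator and denominator at most $2^H$ in modulus, where $H\ge1$. Let $j,k$ be integers with $|j|,|k|\le D$. Then either $2^kb^ju=1$ or
$$|2^kb^ju-1|\ge2^{-\kappa_1H\log(2+D/H)}.$$

**(T2) Sums of almost-units** (Evertse [18, Theorem 2]). For an integer $x\ne0$, let $[x]$ be its largest positive divisor coprime to $2b$. For all $r$ and $\varepsilon>0$ there is $c>0$ such that nonzero integers $x_1,\dots,x_r$ satisfy the following.

- (i) If no nonempty subsum vanishes, then $|\sum x_j|\prod[x_j]\ge c\max|x_j|^{1-\varepsilon}$.
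- (ii) If $\sum x_j=0$, no proper nonempty subsum vanishes, and the gcd is 1, then $\prod[x_j]\ge c\max|x_j|^{1-\varepsilon}$.

Here (i) is Evertse's inequality at the real place. Statement (ii) is the same inequality for $x_1,\dots,x_{r-1}$, taken at the real place together with all primes dividing $2b$.

**(T3) Dynamically driven measures** (a special case of Shmerkin [13, Theorem 1.11 and Lemma 1.7]). Let $S$ be a uniquely ergodic homeomorphism of a compact metric space, with invariant measure $\mathbb P$, and let $T\ge1$. To each point $\psi$ assign a probability measure $\Delta(\psi)$ with boundedly many atoms in a fixed bounded interval. Let $\mu_\psi$ be the law of $\sum_{j\ge0}2^{-jT}Z_j$, where the $Z_j\sim\Delta(S^j\psi)$ are independent. Assume that every $\mu_\psi$ is non-atomic, and that for almost every $\psi$:

- $\Delta$ is continuous at $\psi$, with a locally constant number of atoms;
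- $\Delta(\psi)$ is uniform on its support;
- for some $K=K(\psi)$ and all $m$, distinct choices of $Z_0,\dots,Z_{m-1}$ give partial sums at least $2^{-Km}$ apart.

Suppose that $s=T^{-1}\int\log|\operatorname{supp}\Delta|\,d\mathbb P<1$. Then for all $\psi$ and $\varepsilon>0$, every real interval of sufficiently small length $r$ has $\mu_\psi$-measure at most $r^{s-\varepsilon}$.

**(T4) Relative uniquely ergodic models** (Weiss [19]). An ergodic invertible extension of an irrational circle rotation is isomorphic to a uniquely ergodic homeomorphism of a compact metric space on which the factor map to the circle is continuous.

**(T5) Uniform subadditive growth** (see Morris [20, Theorem A.3]). Let $S$ be a continuous map of a compact metric space. Let $F_m$ be upper semicontinuous functions with $F_{m+m'}\le F_m+F_{m'}\circ S^m$. Then $\lim\max F_m/m$ is the supremum, over ergodic measures, of the almost sure limit of $F_m/m$.

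## IV. Positions of Light Differences

We cannot rule out differences of very small weight. This section shows that few levels admit them.

Suppose that $x$ has level $t$, and apply (2) on $(t+H,t+H']$. The two heads are $ub^{-i}$ and $v2^{-k}$, where
$$k=t+H+1,\qquad i\log b=t+H+O(1),\qquad 2^H\le|u|,|v|\le2^{H+O(1)}. \tag{4}$$

### A. Two Levels

**Lemma 2.** *There are $\kappa_2$ and $H_0$ such that the following hold whenever $H\ge H_0$ and $H'\ge\kappa_2H\log(2+D/H)$.*

- *(a) If $\kappa_2H\le t\le D$, then $\omega_t(H,H')\ge1/(b+1)$.*
- *(b) If $\kappa_2H\le|t-t'|\le D$, then $\omega_t(H,H')+\omega_{t'}(H,H')\ge1/(b+1)$.*

*Proof.* Suppose that $x$ has level $t$ and $W_{t+H,t+H'}(x)<1/(b+1)$. Then neither expansion (2) has unit terms, so
$$2^kb^{-i}u/v=1+O(2^{-H'}).$$
In case (a), (T1) forces the left side to equal 1 when $\kappa_2$ is large. Then $p^i$ divides $u$, so $t=O(H)$. This is a contradiction for large $\kappa_2$.

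In case (b), divide the relations for $t$ and $t'$. By (T1), $2^{k-k'}b^{i'-i}uv'/(u'v)=1$. Comparing powers of $p$ gives $|i-i'|=O(H)$, hence $|t-t'|=O(H)$. This is again a contradiction. ∎

Applying (a) along a geometric sequence of scales gives a constant $c_0>0$ such that
$$\omega_t(0,H)\ge c_0\frac{\log H}{\log\log D}-O(1)\qquad(\kappa_2H\le t\le D,\ D\ge4). \tag{5}$$

**Lemma 3.** *There is $\kappa_3$ with the following property. For all integers $w,\Lambda\ge1$, and all $H$ large in terms of $w$ and $\Lambda$,*
$$\kappa_3wH\le|t-t'|\le\Lambda H\quad\Longrightarrow\quad\omega_t(H,\kappa_3wH)+\omega_{t'}(H,\kappa_3wH)\ge w.$$

*Proof.* Put $H'=\kappa_3wH$. If the conclusion fails, there are $x,x'$ of levels $t,t'$ whose weights on $(t+H,t+H']$ and $(t'+H,t'+H']$ are below $w$. Let $P_b,P_2$ and $P_b',P_2'$ be their expansions (2) without the error terms. Then
$$P_bP_2'-P_b'P_2=O(2^{-t-t'-H'}).$$

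Expand the left side into $O(w^2)$ nonzero terms. The two products of heads, $y_1$ and $y_2$, have size comparable to $2^{-t-t'}$. Every other term is $O(2^{-t-t'-H})$. Multiplying by powers of 2 and $b$ turns all terms into integers $x_j$ of size $2^{O(H'+\Lambda H)}$. Only $O(w)$ terms involve a head, so $\prod[x_j]\le2^{O(wH)}$.

Remove a maximal vanishing subsum. The remaining terms have no vanishing subsum. Suppose that $y_1$ remains. Apply (T2)(i) with $\varepsilon$ so small that $\max|x_j|^\varepsilon\le2^H$. For large $H$ this gives $2^{-H'}\ge2^{-O(wH)}$, which is false when $\kappa_3$ is large.

Thus $y_1$ belongs to a vanishing subsum, and hence to a minimal one. By size, that subsum also contains $y_2$. Divide it by its gcd and apply (T2)(ii) with $\varepsilon=1/2$. It follows that
$$y_1/y_2=-2^{k-k'}b^{i'-i}\frac{uv'}{u'v}$$
has numerator and denominator at most $2^{O(wH)}$. Comparing powers of $p$ and using (4) gives $|t-t'|=O(wH)$. The implied constant does not depend on $\kappa_3$, so this is a contradiction for large $\kappa_3$. ∎

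### B. A Kraft-Type Inequality

**Lemma 4.** *For every $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $D\ge4$ and all $t$,*
$$\sum_{\max(1,\,t-D)\le s<t}2^{-\varepsilon\,\omega_s(0,\,t-s)}\le G_\varepsilon(D):=2^{K_\varepsilon(\log\log D)^2}.$$

*Proof.* A dyadic interval is one of the form $(a2^j,(a+1)2^j]$ with $a\ge0$. Define
$$Z(j,\mu,\varepsilon)=\sup_I\sum_{J\subset I}\ \max_{t\in J}2^{-\varepsilon\,\omega_t(2^j,\,2^{j+\mu})},$$
where $I$ and $J$ are dyadic intervals of lengths $2^{j+\mu}$ and $2^j$. Then $Z\le2^\mu$, and superadditivity of $\omega$ gives
$$Z(j,\mu+\mu',\varepsilon)\le Z(j,\mu,\varepsilon)\,Z(j+\mu,\mu',\varepsilon). \tag{6}$$

Let $K=\kappa_3(4/\varepsilon+1)+4$. Choose $\mu_0$ large in terms of $\varepsilon$, and then $j_0$ large. Put
$$\mu_k=2^k\mu_0,\qquad\varepsilon_0=\varepsilon/2,\qquad\varepsilon_{k+1}=\varepsilon_k+\mu_k^{-1/2}.$$
Then $\varepsilon_k\le\varepsilon$ for all $k$. We show by induction on $k$ that
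$$Z(j,\mu_k,\varepsilon_k)\le K\mu_k-1\qquad(j\ge j_0). \tag{7}$$

For $k=0$, apply Lemma 3 with $w=\lceil4\mu_0/\varepsilon\rceil$, $\Lambda=2^{\mu_0}\ge\kappa_3w$ and $H=2^j$. The levels $t\in I$ with $\omega_t(2^j,2^{j+\mu_0})<w/2$ are within $\kappa_3w2^j$ of one another. They meet at most $\kappa_3w+2$ intervals $J$. The other intervals contribute at most $2^{\mu_0-\varepsilon w/4}\le1$ in total. This proves (7) for $k=0$.

Now assume (7) for $k$. Put $\mu=\mu_k$, and let $I$ have length $2^{j+2\mu}$. Suppose that $t,t'\in I$ are at least $2^{j+\mu}$ apart. Let $\varrho=\kappa_2(2\mu+1)$. Apply Lemma 2(b) with $H=2^j\varrho^{\,l}$ and $H'=\varrho H$ for each $l\ge0$ with $\varrho^{\,l+1}\le2^\mu$. This yields
$$\omega_t(2^j,2^{j+2\mu})+\omega_{t'}(2^j,2^{j+2\mu})\ge\frac{\lfloor\mu/\log\varrho\rfloor}{b+1}\ge2\mu^{3/4}.$$

So the levels $t\in I$ with $\omega_t(2^j,2^{j+2\mu})<\mu^{3/4}$ lie in two dyadic intervals of length $2^{j+\mu}$. In the sum defining $Z(j,2\mu,\varepsilon_{k+1})$, the $J$ inside these two intervals contribute at most $2(K\mu-1)$. By (6), the other $J$ contribute at most
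$$2^{-\mu^{1/4}}Z(j,2\mu,\varepsilon_k)\le2^{-\mu^{1/4}}(K\mu)^2\le1.$$
This completes the induction.

Any $\mu\ge1$ is a sum of distinct $\mu_k$ and a remainder below $\mu_0$. Hence (6) and (7) give $Z(j_0,\mu,\varepsilon)\le2^{\mu_0}(K\mu)^{1+\log\mu}$. For $\nu>j_0$, the levels $s$ with $2^\nu\le t-s<2^{\nu+1}$ contribute at most $2^{j_0+1}Z(j_0,\nu-j_0,\varepsilon)$ to the sum in the lemma. Those with $\nu\le j_0$ contribute at most $2^{j_0+1}$. Summing over $\nu\le\log D$ finishes the proof. ∎

### C. Leading Digits

**Lemma 5.** *There is $\kappa_4$ with the following property. Let $D\ge2$, $L=L(D):=\lceil\kappa_4\log D\rceil$ and $1\le w\le L$. Among any $D$ consecutive positive levels $t$, at most $(2L/w)^{O(w)}$ have $\omega_t(0,L)<w$.*

*Proof.* For each such $t$, choose $x$ of level $t$ with $W_{t,t+L}(x)<w$. Let $i_g$ be the least integer with $g^{i_g}>2^t$. The signed digits $z_i$ vanish for $i\le i_g-3$ and are $O(1)$ for $i\le i_g$.

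In both bases, record the digits from position $i_g-2$ to the last position with $g^i\le2^{t+L}$, indexed relative to $i_g$. After padding with zeros, this *pattern* has length $O(L)$ and $\ell^1$-norm $O(w)$. By (3) there are $(2L/w)^{O(w)}$ patterns.

The pattern determines $g^{i_g}x$, which has modulus at least 1, up to $O(2^{-L})$. If $t\ne t'$ had the same pattern, then
$$2^{t-t'}b^{\,i_b'-i_b}=1+O(2^{-L}).$$
The left side is not 1, so this contradicts (T1) when $\kappa_4$ is large. ∎

## V. Structure of Light Differences

For positive integers $N$ and $d$, let
$$\Gamma(N,d)=\{x\in2^{-N}\mathbb Z:\ |x|<1,\ W_{0,N}(x)\le d\}.$$
In this section $N$ is arbitrary.

**Proposition 1.** *There is $\kappa$ with the following property. For every $\varepsilon>0$, all large $d$ and all $N$ with $\log N\le d^2$, the set $\Gamma(N,d)$ splits into at most $2^{\varepsilon d}$ classes. The levels of each class lie in at most $\varepsilon d$ disjoint subintervals of $(0,N]$, of total length at most $\kappa d$.*

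It is essential that $\kappa$ does not depend on $\varepsilon$. Three lemmas precede the proof.

### A. Parsing

Fix an interval $(s,t]$ and a length $L\ge1$. To *parse* a real number $x$, put $t_0=t$. Given $t_j$, let $t_{j+1}$ be the largest $u\in(s,t_j-L]$ such that
$$\omega_u(0,t_j-u)\le2W_{u,t_j}(x),$$
and stop if there is none. Call $t_1>\dots>t_k$ the *marks* of $x$. Its *cells* are the disjoint intervals $(t_j-L,t_j]\cap(s,t]$ for $0\le j\le k$.

**Lemma 6.**

- *(a) If $x$ and $y$ have the same marks and the level of $x-y$ lies in $(s,t]$, then it lies in a cell.*
- *(b) For every $w>0$, we have $k\le2W_{s,t}(x)/w+\#\{u\in(s,t]:\omega_u(0,L)<w\}$.*
- *(c) Parse the elements of $\Gamma(N,d)$ on $k'$ fixed disjoint subintervals of $(0,N]$, each of length at most $D$, where $D\ge4$. The number of outcomes with at most $k$ marks in total is at most $2^{k+k'}G_\varepsilon(D)^k\,2^{2\varepsilon d}$.*

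*Proof.* (a) Otherwise the level $u$ lies in some $(t_{j+1},t_j-L]$, where $t_{k+1}=s$. Both $W_{u,t_j}(x)$ and $W_{u,t_j}(y)$ are then below $\omega_u(0,t_j-u)/2$. So $W_{u,t_j}(x-y)<\omega_u(0,t_j-u)$, contrary to the definition of $\omega$.

(b) Define the cost of a sequence of marks as $\sum_j\omega_{t_{j+1}}(0,t_j-t_{j+1})$. For the marks of $x$, it is at most $2W_{s,t}(x)$. Each mark $u$ contributes at least $\omega_u(0,L)$.

(c) There are at most $2^{k+k'}$ ways to choose the number of marks in each interval. For each choice, repeated use of Lemma 4 shows that the sum of $2^{-\varepsilon\cdot\text{cost}}$ over all sequences is at most $G_\varepsilon(D)^k$. Every outcome has total cost at most $2d$. ∎

### B. A Light Stretch Constrains the Earlier Digits

**Lemma 7.** *Let $r,\sigma\ge1$ and $N\ge2$. Fix real numbers $c_0,\dots,c_r$ and bases $g_j\in\{2,b\}$. Let $F$ be a set of numbers of the form $c_0+\sum_{j=1}^rc_jg_j^{e_j}$, with integers $0\le e_j\le N$. If $F$ has at most $\sigma$ levels, then $|F|\le(2r\sigma\log N)^{O(r)}$.*

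*Proof.* We may assume that $c_1,\dots,c_r\ne0$. Put $\Theta=4r(2+N)^{\kappa_1}$. It suffices to cover $F$ by $O(r^2\sigma\log\Theta)$ subsets of the same form with $r-1$ terms, and then iterate.

Let $x_0$ be a point of $F$ nearest to $c_0$. For $x\in F$, the number $|x-c_0|$ is within a factor 2 of $\max(|x-x_0|,|x_0-c_0|)$. It is therefore either zero or within a factor 4 of one of $\sigma+1$ fixed positive numbers.

Write $y_j=c_jg_j^{e_j}$. After a split into $r$ subsets, we may assume that $|y_1|$ is largest. There are three cases.

1. Suppose that $|y_1|\le\Theta|x-c_0|$. Since also $|y_1|\ge|x-c_0|/r$, the exponent $e_1$ takes $O(\sigma\log\Theta)$ values. Fix it, and absorb $y_1$ into $c_0$.
2. Suppose that two terms with the same base have moduli within a factor $\Theta$. The difference of their exponents takes $O(\log\Theta)$ values. Fix the pair and this difference, and merge the two terms.
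3. Otherwise, $y_1$ must be nearly cancelled by the largest term $y_j$ with the other base, and $|1+y_j/y_1|\le r/\Theta$. For fixed $j$, at most one pair $(e_1,e_j)$ satisfies this. Indeed, two pairs would give $0<|2^kb^l-1|\le3r/\Theta$ with $|k|,|l|\le N$, contrary to (T1). So $y_1$ is determined and can be absorbed into $c_0$. ∎

**Lemma 8.** *There is $\kappa_5$ with the following property. Let $r\ge0$ and $\sigma\ge1$ be integers, and suppose that*
$$\Lambda\ge\kappa_5\log N,\qquad H\ge\max(H_0,r^2),\qquad\kappa_5H\le s\le N-\Lambda H.$$
*Let $F$ be a finite set with at most $\sigma$ levels, all in $(s,s+H]$. Suppose that $(b+1)W_{s+H,\,s+\Lambda H}(x)<r+1$ for all $x\in F$. Then $|F|\le(2r\sigma\Lambda)^{O(r)}$, where the bound means 1 if $r=0$.*

*Proof.* Expand each $x\in F$ in both bases by (2) on $(s+H,s+\Lambda H]$. Write the heads as $u(x)b^{-i}$ and $v(x)2^{-k}$. There are at most $r$ unit terms in total.

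Split $F$ into $(2r\Lambda)^{O(r)}$ parts by fixing the number, bases and signs of these terms, and an interval of length $H/r$ for each exponent. On one part, the $j$-th term is a fixed multiple of an integer $\eta_j(x)\le b^{H/r}$ that is a power of its base. Write $\eta(x)=(1,\eta_1(x),\eta_2(x),\dots)$.

We show that $v(x)$ is a linear function of $\eta(x)$ on this part. Choose $x_1,\dots,x_l$ in the part whose vectors $\eta(x_a)$ form a basis for the span of all its vectors. For any $x_0$ in the part, Cramer's rule gives integers $\nu_0\ne0,\nu_1,\dots,\nu_l$ with
$$\sum_a\nu_a\eta(x_a)=0,\qquad|\nu_a|\le(r+1)!\,b^H=2^{O(H)}.$$

Put $u^*=\sum\nu_au(x_a)$ and $v^*=\sum\nu_av(x_a)$. Since $\sum\nu_a=0$ and $F$ has diameter below $2^{-s}$, both integers have size $2^{O(H)}$. The unit terms cancel in this combination, so
$$|u^*b^{-i}-v^*2^{-k}|\le2^{O(H)-s-\Lambda H}.$$
If one of $u^*,v^*$ is nonzero, then both are, and
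$$|2^kb^{-i}u^*/v^*-1|\le2^{O(H)-\Lambda H}.$$
For large $\kappa_5$, (T1) forces the left side to be zero. Then $p^i$ divides $u^*$, which is impossible because $s\ge\kappa_5H$. Thus $v^*=0$, which proves the linearity.

Let $\tilde x$ be the binary expansion (2) of $x$ without its error term. On the part, the numbers $\tilde x$ now have the form required by Lemma 7. The errors are $O(2^{-s-\Lambda H})$, while points of $F$ are at least $2^{-s-H}$ apart. So the $\tilde x$ are distinct and have at most $3\sigma$ levels. Lemma 7 gives the bound. If there are no unit terms, $\tilde x$ is constant and the part has one element. ∎

### C. Proof of Proposition 1

Put $\lambda=\log d$ and $B=2^{\lceil\lambda^9\rceil}$. Call $(B,N-B]$ the *middle zone*; it is empty if $N\le2B$. The rest of $(0,N]$ consists of at most two *outer zones*, each of length at most $2B$. The notation $o(\cdot)$ refers to $d\to\infty$ with $\varepsilon$ fixed, uniformly in $N$.

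First split $\Gamma(N,d)$ into negative and nonnegative numbers, so that all levels lie in $(0,N]$.

*1) Coarse parsing of the outer zones.* Parse the outer zones with length $L_1=L(2B)=O(\lambda^9)$, and take $w=\lambda^{1/2}$. By Lemma 5, the number of levels in these zones with $\omega_u(0,L_1)<w$ is
$$2^{O(\lambda^{1/2}\log\lambda)}=d^{o(1)}.$$
By Lemma 6(b), there are $O(d/\lambda^{1/2})$ marks and cells. Since $\log\log(2B)=O(\log\lambda)$, Lemma 6(c) allows at most $2^{2\varepsilon d+o(d)}$ outcomes. Split according to the outcome.

*2) Fine parsing of the outer zones.* Parse each of these cells again, with length $L_2=L(L_1)$, which is of order $\log\lambda$. Take $w=\delta_0L_2$. By Lemma 5, we can choose $\delta_0>0$ depending only on $b$ so that each coarse cell contains at most $\lambda^{1/4}$ levels with $\omega_u(0,L_2)<w$.

The total number of fine cells is then at most
$$\frac{2d}{\delta_0L_2}+O(d/\lambda^{1/4})=O(d/\log\lambda).$$
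Their total length is at most $\kappa d$, where $\kappa=\lceil3/\delta_0\rceil$. Since $\log\log L_1=O(\log\log\lambda)$, there are again at most $2^{2\varepsilon d+o(d)}$ outcomes. Split according to the outcome. By Lemma 6(a), every level of a class that lies in an outer zone now lies in a fine cell.

It remains to remove the levels in the middle zone, if that zone is nonempty.

*3) Parsing of the middle zone.* Parse with length $L_3=2^{\lceil\lambda^5\rceil}$. We have $\log\log N\le2\lambda$, so (5) gives $\omega_u(0,L_3)\ge\lambda^3$ throughout this zone. There are thus at most $2d/\lambda^3$ marks and at most $2^{2\varepsilon d+o(d)}$ outcomes. Split according to the outcome. The middle levels of a class lie in the union $\Sigma$ of its cells, and $\log|\Sigma|=O(\lambda^5)$.

*4) Choice of light stretches.* Put $\Lambda=d^3$, $J=\lceil\lambda^7\rceil$ and $H_j=L_3\Lambda^j$. Then $H_J=2^{O(\lambda^8)}\le B/\kappa_5$.

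For each $x$ in the class, cover $\Sigma$ by disjoint *windows* as follows. Let $s+1$ be the first uncovered element of $\Sigma$. The numbers $1+W_{s,s+H_j}(x)$, for $0\le j\le J$, lie between 1 and $d+1$. Some consecutive ratio is therefore at most $(d+1)^{1/J}$. For the first such $j<J$,
$$r:=\big\lfloor(b+1)W_{s+H_j,\,s+\Lambda H_j}(x)\big\rfloor\le O(\lambda^{-6})\big(1+W_{s,s+H_j}(x)\big). \tag{8}$$
Take $(s,s+H_j]$ as the next window, and record $(j,r)$.

Since $H_j\ge L_3$, each cell contains the first element of at most one window. So there are $O(d/\lambda^3)$ windows. Each record has $2^{O(\lambda)}$ possible values, which gives $2^{o(d)}$ sequences of records. Split according to this sequence. All elements of a class now have the same windows, and (8) gives $\sum r=O(d/\lambda^6)$.

*5) Removal of the middle levels.* Cut the real line into half-open intervals of length $2^{-B}$. Inside one of them, the elements of a class have only levels above $B$. Apply Lemma 1 to these elements, using the windows truncated at $N-B$.

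By Lemma 8 with $\sigma=|\Sigma|$, a window with record $(j,r)$ contributes a factor $2^{O(\lambda^5r)}$. The product of these factors is $2^{O(d/\lambda)}$. We obtain that many parts, and none of them has a level in the middle zone.

Number the parts within each real interval. Merge the parts that have the same number and lie in intervals of the same parity. Points in different intervals of the same parity are more than $2^{-B}$ apart, so merging creates only levels at most $B$.

We now have at most $2^{6\varepsilon d+o(d)}$ classes. The levels of each lie in its fine cells, which are $o(d)$ in number and have total length at most $\kappa d$. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎

A set with levels in $(s,t]$ has at most $2^{t-s}$ elements. So Proposition 1 and Lemma 1 also give
$$|\Gamma(N,d)|\le2^{(\kappa+1)d}\qquad(d\text{ large},\ \log N\le d^2). \tag{9}$$

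## VI. Number of Plausible Decoding Paths

Every prefix in $\mathcal C_t$ is within $O(2^{-t})$ of the Cantor set
$$\mathcal K=\Big\{\sum_{i\ge1}a_ib^{-i}:\ a_i\in\mathcal D\Big\}.$$
The channel output will supply a list of plausible values for each block of $T$ bits. The next lemma bounds the number of ways to join these values into a path near $\mathcal K$. It must hold for all lists, because the lists depend on the codeword.

**Lemma 9.** *Fix $T\ge1$ and $0\le\beta<1-R$. There is $K$ with the following property. Let $A_1,\dots,A_m\subset\{0,\dots,2^T-1\}$, and suppose that all but $m_0$ of these sets have at most $2^{\beta T}$ elements. For every real $y$ and integer $\tau\ge0$, at most $K2^{m+m_0T}$ strings $(v_j)\in\prod A_j$ satisfy*
$$\operatorname{dist}\Big(y+\sum_{j\le m}v_j2^{-jT},\ 2^\tau\mathcal K\Big)\le2^{-mT}. \tag{10}$$

*Proof.* We use two observations.

- Fixing some entries of a string, and replacing them by other fixed values, only changes $y$. So changing $m_0$ of the sets to other nonempty sets costs a factor of at most $2^{m_0T}$.
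- Let $\theta\ge1$, and let $\theta'\in(1,b]$ differ from $\theta$ by a factor that is a power of $b$. The part of $\theta\mathcal K$ in a real interval of bounded length is covered by $O(1)$ translates of $\theta'\mathcal K$.

We may therefore assume that all $A_j$ have exactly $q=\lfloor2^{\beta T}\rfloor$ elements, and replace $2^\tau$ by some $\theta\in(1,b]$.

*1) A subadditive sequence.* View $(1,b]$ as the circle $\mathbb R_{>0}/b^{\mathbb Z}$. Let $\Omega$ be the compact space of pairs $\psi=((A_j)_{j\in\mathbb Z},\theta)$. Let $S$ shift the sequence and multiply $\theta$ by $2^T$. The action on $\theta$ is an irrational rotation.

Let $f_m(\psi)$ be the maximum over $y$ of the number of solutions of (10), with $\theta$ in place of $2^\tau$. Counting the first $m$ entries and then the remaining ones, the second observation gives
$$f_{m+m'}\le O(1)\,f_m\cdot(f_{m'}\circ S^m).$$
Condition (10) is closed, so $f_m$ is upper semicontinuous. This includes the point $\theta=b$ of the circle, since $b\mathcal K$ contains a translate of $\mathcal K$.

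By (T5), it suffices to show that $\log f_m/m\to0$ almost surely for each ergodic measure $\mathbb P$. This will give $\max f_m=2^{o(m)}$, and hence the lemma.

*2) A uniquely ergodic model.* By (T4), pass to a uniquely ergodic model on which $\theta$ is a continuous map to the circle. There, $\log\theta$ is uniformly distributed, and $A_1$ is a measurable function with finitely many values.

Given $\varepsilon>0$, choose a function $A_1'$, also with $q$-element values, that is locally constant almost everywhere and differs from $A_1$ on a set of measure below $\varepsilon$. This is possible because measurable sets can be approximated by sets with null boundary. Put $A_j'=A_1'\circ S^{j-1}$, and define $f_m'$ from these sets. The ergodic theorem and the first observation give $f_m\le2^{2\varepsilon mT}f_m'$ for large $m$, almost surely.

*3) Application of (T3).* Let $k(\theta)$ be the integer with $2^T\theta b^{-k(\theta)}\in(1,b]$. Its mean is $T/\log b$. Let $\Delta(\psi)$ be the law of
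$$v2^{-T}-\theta\sum_{i=1}^{k(\theta)}a_ib^{-i},$$
where $v$ and the $a_i$ are independent and uniform on $A_1'$ and $\mathcal D$. Then $\mu_\psi$ is the law of $\sum_jv_j2^{-jT}-\theta\sum_ia_ib^{-i}$, which is non-atomic.

Almost everywhere, $\Delta$ is continuous and uniform on $qQ^{k(\theta)}$ atoms. Two distinct choices for the first $m$ steps give partial sums differing by $u2^{-mT}-\theta u'b^{-i}$. Here $u,u'$ are integers, not both zero, and $|u|,|u'|,b^i=O(2^{mT})$. Almost every $\theta$ satisfies $|\theta-j/l|\ge c(\theta)l^{-3}$ for all fractions $j/l$. This gives the separation required by (T3), which applies with
$$s=R+T^{-1}\log q<1.$$

Take a solution of (10) for the sets $A_j'$, together with a matching prefix of $mT/\log b+O(1)$ source symbols. This event has probability at least a constant times $q^{-m}2^{-RmT}=2^{-smT}$. It places the random sum within $O(2^{-mT})$ of $-y$. Different solutions give disjoint events. Hence (T3) gives $f_m'=O(2^{\varepsilon mT})$ for large $m$. Since $\varepsilon$ is arbitrary, $\log f_m/m\to0$ almost surely. ∎

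## VII. Decoding Error Probability

Assume that $R<C$. We first show that every prefix can be estimated up to a difference of small weight.

**Proposition 2.** *There are $c_*>0$ and $d_1$, depending on $b$, $\mathcal D$ and the channel, with the following property. Let $t\le N$, and let $d_*\ge\max(d_1,\sqrt{\log N})$ be an integer. There is an estimate $\hat U\in\mathcal C_t$, computed from $Y_1,\dots,Y_t$ and independent randomness, such that*
$$\Pr\big(W_{0,t}(\hat U-U_t)>d_*\big)\le2^{-c_*d_*}.$$

The proof occupies Subsections A to C. For each integer $d>d_*$, let $\Gamma_d$ be the set of $\delta\in\Gamma(t,d)$ with $W_{0,t}(\delta)>d-1$. Fix a partition of $\Gamma(t,d)$ as in Proposition 1. These partitions do not depend on the message. We will choose constants $\alpha,\xi,T,\varepsilon,d_1$, in this order.

### A. Paths Rejected by the Forbidden Intervals

We claim that there is $c_1>0$ such that, for every fixed $\delta$,
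$$\Pr(U_t+\delta\in\mathcal C_t)=O\big(2^{-c_1W^{(b)}_{0,t}(\delta)}\big). \tag{11}$$

Put $i=\lfloor t/\log b\rfloor$ and $l_i(X)=\sum_{j\le i}a_jb^{-j}$, so that $U_t=l_i(X)+O(2^{-t})$. Suppose that $U_t+\delta\in\mathcal C_t$. Then $l_i(X)+\delta'=l_i(X')$ for some message $X'$, where $\delta'$ is one of the $O(1)$ multiples of $b^{-i}$ within $O(2^{-t})$ of $\delta$. By (1), these two expansions differ in at least $W^{(b)}_{0,t}(\delta)-O(1)$ positions, none of them in the padding.

Fix $\delta'$ and add it to $l_i(X)$ modulo 1, revealing $a_i,a_{i-1},\dots$ in turn. The $j$-th digit of the sum is $a_j+r_j$ modulo $b$. Here $r_j$ is the digit of $\delta'$ plus the carry, and it is known before $a_j$ is revealed.

Suppose that $r_j\not\equiv0\pmod b$, and that positions $j$ and $j-1$ both hold message symbols. Then one of these two digits of the sum is forbidden with conditional probability at least $Q^{-2}$:

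- If the shift by $r_j$ does not preserve $\mathcal D$ modulo $b$, some value of $a_j$ gives a forbidden digit.
- If it preserves $\mathcal D$, both carry values occur, since otherwise the sum of the elements of $\mathcal D$ would change. The two resulting values of $r_{j-1}$ are consecutive. They cannot both preserve $\mathcal D$, because $Q<b$. So some pair $(a_j,a_{j-1})$ gives a forbidden digit.

To change $v$ message symbols without producing a forbidden digit, the addition must pass at least $(v-1)/2$ successive disjoint trials of this kind. This proves (11).

Call $\delta\in\Gamma_d$ *binary-light* if $W^{(2)}_{0,t}(\delta)\le\alpha d$. For large $d$, its signed binary digits $z_1,\dots,z_t$ have $\ell^1$-norm at most $4\alpha d$. By (3), their restriction to the intervals of its class takes at most $O(1/\alpha)^{4\alpha d}$ values.

Fix this restriction, and consider one interval $(s,s']$ of the class. Then $\lfloor2^s\delta\rceil$ determines $\delta$ to within $2^{-s'-1}$. So a subset with levels in $(s,s']$ has at most 4 elements. By Lemma 1, the number of binary-light elements of $\Gamma_d$ is at most
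$$2^{\varepsilon d}\,4^{\varepsilon d}\,O(1/\alpha)^{4\alpha d}.$$

Fix $\alpha\le1/4$ so small that this is at most $2^{c_1d/4}$ for all small $\varepsilon$. Each binary-light $\delta$ has $W^{(b)}_{0,t}(\delta)\ge d/2$. Hence (11) gives
$$\Pr(U_t+\delta\in\mathcal C_t\text{ for some binary-light }\delta\in\Gamma_d)=O(2^{-c_1d/4}). \tag{12}$$
By (1), every other $u\in\mathcal C_t$ with $u-U_t\in\Gamma_d$ differs from $U_t$ in more than $\alpha d$ bits.

### B. Paths Rejected by a Degraded Output

We use the channel output in two rounds, as in the sprinkling method of percolation theory. Independently for each $k$, let $\tilde Y_k$ equal $Y_k$ with probability $1-\eta$, and a uniformly chosen output letter otherwise. This defines a symmetric channel $\tilde P$ with positive entries. Fix $\eta>0$ so small that its capacity $\tilde C$ exceeds $R$, and fix $R'\in(R,\tilde C)$.

Let $P'(y\,|\,v,\tilde y)$ be the law of $Y_k$ given the input bit $v$ and $\tilde Y_k=\tilde y$. For each $\tilde y$, the laws for $v=0$ and $v=1$ differ. Otherwise $P(\cdot|0)$ and $P(\cdot|1)$ would be proportional, hence equal, and $C$ would be zero. So there is $\rho\in(0,1)$ with
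$$\sum_y\sqrt{P'(y|0,\tilde y)\,P'(y|1,\tilde y)}\le\rho\qquad\text{for all }\tilde y.$$
Fix $\xi>0$ with $\rho^\alpha\le2^{-3\xi}$.

Divide $(0,t]$ into consecutive blocks of length $T$ and a shorter remainder. Call a word $v$ on a block *plausible* if
$$\prod_k\frac{2\tilde P(\tilde Y_k|v_k)}{\tilde P(\tilde Y_k|0)+\tilde P(\tilde Y_k|1)}\ge2^{R'T}.$$
These products sum to $2^T$ over all words. So at most $2^{\beta T}$ words are plausible, where $\beta=1-R'<1-R$.

Condition on the message. By symmetry, the logarithms of the factors for the transmitted bits are independent, identically distributed and bounded, with mean $\tilde C$. By Hoeffding's inequality, the transmitted blocks are implausible independently, each with probability at most $2^{-\zeta T}$. The constant $\zeta>0$ does not depend on $T$ or on the message.

For a class $E$ of $\Gamma(t,d)$, let $\Sigma(E)$ be the union of the blocks that meet its intervals. If $\varepsilon\le\kappa/(2T)$, then $\Sigma(E)$ has at most $2\kappa d/T$ blocks, forming at most $\varepsilon d$ runs.

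Call $u\in\mathcal C_t$ *admissible* if, for every $d>d_*$ and every class $E$ of $\Gamma(t,d)$, fewer than $\xi d/T$ blocks of $u$ in $\Sigma(E)$ are implausible. The receiver can determine the admissible set from $\tilde Y$. A union bound over classes and sets of blocks gives
$$\Pr(U_t\text{ is not admissible})\le\sum_{d>d_*}2^{(\varepsilon+2\kappa/T-\zeta\xi)d}. \tag{13}$$

Next, fix $U_t$ and $\tilde Y$, and count the admissible $u$ with $u-U_t\in E$. There are at most $2^{2\kappa d/T}$ ways to choose which blocks in $\Sigma(E)$ are implausible. Fix one choice.

Consider a run $(\tau,\tau+mT]$ with $m_0$ implausible blocks, and a set of these prefixes whose levels lie in this run. The first $\tau$ bits of its elements take at most two values. Their first $\tau+mT$ bits are all distinct. Their truncations to that length are within $O(2^{-\tau-mT})$ of $\mathcal K$. Lemma 9, applied with $O(1)$ values of $y$, bounds the size of the set by $K'2^{m+m_0T}$, where $K'\ge1$ may depend on $T$.

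The remainder of $(0,t]$ contributes a factor of at most $2^T$. Applying Lemma 1 and summing over classes, we get
$$\#\{u\text{ admissible}:\ u-U_t\in\Gamma_d\}\le2^T(2K')^{\varepsilon d}\,2^{(4\kappa/T+\xi)d}. \tag{14}$$
Now choose $T$ large, then $\varepsilon$ small, and then $d_1$ large. In this way the terms of (13) are at most $2^{-\zeta\xi d/2}$, and the right side of (14) is at most $2^{2\xi d}$.

### C. Paths Rejected by the Full Output

Let $\hat U$ be an admissible $u$ that maximizes $\prod_{k\le t}P'(Y_k\,|\,u[k],\tilde Y_k)$. If there is none, choose $\hat U\in\mathcal C_t$ arbitrarily.

Given the message and $\tilde Y$, the admissible set is fixed and the $Y_k$ are independent. By the Bhattacharyya bound, a prefix at Hamming distance $v$ from $U_t$ scores at least as well as $U_t$ with probability at most $\rho^v$. Combining this with (12), (13) and (14),
$$\Pr\big(W_{0,t}(\hat U-U_t)>d_*\big)\le\sum_{d>d_*}\Big(O(2^{-c_1d/4})+2^{-\zeta\xi d/2}+2^{2\xi d}\rho^{\alpha d}\Big).$$
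Each term decays geometrically in $d$. This proves Proposition 2. ∎

### D. Proof of Part 1 of the Theorem

*1) Maximum-likelihood decoding.* The lower ends of two distinct final intervals differ by a nonzero multiple of $b^{-n-h}$ of modulus below $b^{-h}$. For large $n$, the difference of the two codewords therefore has a level between $h$ and $N-h$. By (5), with $H=\lfloor h/\kappa_2\rfloor$ and $D=N$, its weight $W_{0,N}$ exceeds
$$d_*=\lfloor c_2\log n/\log\log n\rfloor$$
for some constant $c_2>0$.

Apply Proposition 2 with $t=N$ and this $d_*$. The estimate equals $U$ except with probability at most $2^{-c_*d_*}$. Messages are equiprobable, so maximum-likelihood decoding does at least as well.

*2) The $M$-algorithm.* Now take $d_*=\lceil(2/c_*)\log N\rceil$. For each $t\le N$, the list
$$\{\hat U-\delta:\ \delta\in\Gamma(t,d_*)\}$$
contains $U_t$ except with probability at most $N^{-2}$. By (9), its size is at most $n^a$ for a constant $a$.

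Among all lists of size at most $M=\lceil n^a\rceil$, the one formed by the prefixes of largest MAP metric is the most likely to contain $U_t$. So, except with probability at most $1/N$, the proper prefix is among the $M$ best elements of $\mathcal C_t$ for every $t$. In that case the algorithm never prunes it.

If maximum-likelihood decoding with the same tie-breaking rule is also correct, the algorithm outputs $X$. Its error probability thus exceeds that of maximum-likelihood decoding by at most $1/N$. This gives the stated bound. ∎

## VIII. Conclusion

For equiprobable sources with intervals that are cells of length $1/b$, the padded, exact-arithmetic ECAC achieves the capacity of noisy finite-output symmetric binary-input channels precisely when $b$ is not a power of 2. The encoder is a change of base and needs no knowledge of the channel. The $M$-algorithm decodes it with polynomial complexity.

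The result is asymptotic. The error bound decays slowly, and the proof gives no effective block length, because it uses the Subspace Theorem and a compactness argument.

Several questions remain. The first is whether the theorem extends to biased sources, whose intervals have unequal lengths. The second is how much register precision an implementation needs. The third is whether a faster decay of the error probability can be proved; along the present lines, this would need better lower bounds on digit counts in two bases.
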